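# A Short Proof of Shield Decentralization for Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized shield keeps a team of learning agents safe by restricting their joint actions. Melcer, Amato, and Tripakis showed how to split such a shield into individual shields that run without communication, and proved that the result is safe and deadlock-free. Their proof uses nine lemmas, two auxiliary decision processes, and three inductions over traces. We prove the same theorem, for the same algorithms and under the same hypotheses, with one short lemma and one induction. The invariant is that each individual shield, once it has read the current label, holds the current state of the centralized shield.

## 1 Introduction

A reinforcement learning agent improves by trying actions, and some of those actions may be dangerous. A shield is an automaton that runs beside the agent and withholds the unsafe ones [2]. With several agents, a single shield over joint actions requires coordination at every step [6]. Melcer, Amato, and Tripakis [8] removed this requirement with a sequence of three algorithms that gives each agent a shield of its own. Their main theorem states that these shields together enforce the original one and never leave the agents without a move.

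Their proof follows the algorithms one at a time. It turns each of the two intermediate outputs into a decision process, and relates each process to the previous one by a separate induction.

This paper gives a direct proof, based on choosing when to compare the shields. Between steps, an individual shield stores the *previous* centralized state and label, or a special initial symbol. Just after reading a label, it holds the *current* centralized state and label, even at time zero. That fact determines both the allowed actions and the next stored state, so it can be carried through a single induction. The intermediate outputs need no semantics, the first transition needs no separate treatment, and safety and deadlock-freedom follow together.

Sections 3–5 and Appendix A restate the setting and the algorithms. Appendix B contains the whole proof, which invokes no outside result.

## 2 Related Work

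Shields were introduced for reactive systems by Bloem et al. [4], and brought to single-agent and multi-agent learning in [2] and [6]. The closest work to ours is [8], to which the definitions, algorithms, and theorem below belong. The two facts about Algorithm 1 that we use also appear there: the permitted joint actions are safe (their Lemma 5), and the next centralized state can be recovered from the next label (the invariant in their Lemma 6). We prove both from the algorithm. Our contribution is the direct passage from these facts to the theorem.

Later methods build local shields in other ways: by SAT solving under partial observability ([9], as summarized in [10]), by acyclic or circular assume-guarantee reasoning [5, 1], or by projecting a global Mealy machine onto sets of its states [10]. These concern different constructions. We know of no proof of the theorem of [8] other than the original.

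Our technique is the standard forward simulation argument [7]. Pairing a system state with an automaton that has already read its label is also a familiar convention in model checking [3], and is used for shields in [1].

## 3 Preliminaries

We omit rewards and discounting, which do not affect the theorem.

**Definition 1 (MMDP)** *A multi-agent Markov decision process $\mathcal M$ has agents $1,\dots,n$, states $\mathbb S$, a finite joint action set $\mathbb A=\prod_i\mathbb A_i$, enabled actions $\mathcal E(s)\subseteq\mathbb A$ at each state $s$, transition distributions $T(s,a)$, and an initial distribution $b_0$.*

A *run* is a sequence $s_0a_0s_1\cdots a_{m-1}s_m$, with $m\ge0$, in which $s_0$ is possible under $b_0$, each $a_t$ lies in $\mathcal E(s_t)$, and each $s_{t+1}$ is possible under $T(s_t,a_t)$. The process is *deadlock-free* if some action is enabled at the end of every run.

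All agents observe the label $l_t=f(s_t)$, where $f:\mathbb S\to L$ is a fixed abstraction function. The *label trace* of the run is $(l_0,a_0)\cdots(l_{m-1},a_{m-1})$.

Our deterministic finite automata (DFAs) read label–action pairs and start in accepting states. A DFA *allows* action $a$, at a given state and label $l$, if reading $(l,a)$ takes it to an accepting state.

**Definition 2 (Composition)** *For a DFA $\phi$ over $L\times\mathbb A$, the process $\mathcal M\|\phi$ runs $\mathcal M$ and feeds its label trace to $\phi$. At state $(s,q)$, it enables the actions of $\mathcal E(s)$ that $\phi$ allows at $q$ and $f(s)$.*

Since $\phi$ is deterministic, we identify the runs of $\mathcal M\|\phi$ with the runs of $\mathcal M$ along which $\phi$ allows every action. In particular, $\phi$ accepts their label traces.

## 4 Centralized Shielding

**Definition 3 (Centralized Shield)** *A DFA $\phi$ over $L\times\mathbb A$ is a centralized shield for $\mathcal M$ enforcing a specification DFA $\psi$ if $\psi$ accepts every label trace of $\mathcal M\|\phi$, and $\mathcal M\|\phi$ is deadlock-free.*

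Fix a centralized shield $\phi^g=(G,L\times\mathbb A,\delta,q_0,F)$ for $\mathcal M$. Let $\mathcal C(q,l)$ be the set of joint actions it allows at $q$ and $l$. Let $\mathcal L(q)$ be the set of labels that can be observed in shield state $q$, so that

$$f(s)\in\mathcal L(q)\quad\text{whenever a run of }\mathcal M\|\phi^g\text{ ends in }(s,q).\tag{1}$$

Deadlock-freedom gives $\mathcal C(q,l)\ne\emptyset$ for $l\in\mathcal L(q)$. We use only these two properties of $\mathcal L$. The proof therefore also covers larger label sets computed from an abstraction of $\mathcal M$, provided each listed label has an allowed action.

## 5 Decentralized Shielding

**Definition 4 (Decentralized Shield)** *Let $\phi_i$ be a DFA over $L\times\mathbb A_i$ for each agent $i$. Their product $D$ reads $(l,a)$ by giving $(l,a[i])$ to each $\phi_i$, and accepts when all of them accept. The $\phi_i$ form a decentralized shield enforcing $\psi$ if $D$ is a centralized shield enforcing $\psi$.*

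Thus $D$ allows a joint action exactly when each $\phi_i$ allows its component.

The construction of [8] starts by computing two kinds of tables. The set $\mathcal D_i(q,l)$ lists the actions granted to agent $i$. The partial map $\mathcal R(q,l)$, viewed as a set of pairs, takes the next label to the next centralized state. A joint action $a$ contributes the pairs

$$N_{q,l}(a)=\{\,l'\mapsto q' : l'\in\mathcal L(q')\,\},\qquad\text{where }q'=\delta(q,(l,a)).$$

**Algorithm 1 (Action and successor tables).** For each $q\in G$ and $l\in\mathcal L(q)$, do the following, with the arguments $q,l$ suppressed.

1. Choose any $a^*\in\mathcal C$. Set $\mathcal D_i\leftarrow\{a^*[i]\}$ for all $i$, and $\mathcal R\leftarrow N(a^*)$.
2. For each agent $i$ and each $c\in\mathbb A_i$, in any order:
   - Put $A=\mathcal D_1\times\dots\times\mathcal D_{i-1}\times\{c\}\times\mathcal D_{i+1}\times\dots\times\mathcal D_n$ and $\mathcal R'=\mathcal R\cup\bigcup_{a\in A}N(a)$.
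   - If $A\subseteq\mathcal C$ and $\mathcal R'$ is single-valued, add $c$ to $\mathcal D_i$ and set $\mathcal R\leftarrow\mathcal R'$.

The single-valuedness test is the subroutine UnambiguousActions of [8], which inserts the new pairs one by one and fails if a label would receive two different states.

Algorithms 2 and 3, given in Appendix A, package these tables as DFAs $\phi_1,\dots,\phi_n$. The following theorem is proved in Appendix B.

**Theorem 1 (Melcer, Amato, and Tripakis)** *Let $\mathcal M$ be an MMDP with $\mathcal E(s)=\mathbb A$ for all $s$, and let $\phi^g$ be a centralized shield for $\mathcal M$. Then the DFAs produced by Algorithms 1–3 form a decentralized shield for $\mathcal M$ enforcing $\phi^g$.*

The proof holds for all the choices Algorithm 1 may make. Table 1 compares it with the original. The discarded steps are not needed for the permissiveness result of [8] either, which we recover in Appendix C.

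Table 1: Structure of the two proofs of Theorem 1.

| | Appendix B of [8] | This paper |
|---|---|---|
| Lemmas | 9 | 1 |
| Inductions over traces | 3 (Lemmas 3, 8, 9) | 1 |
| Auxiliary decision processes | 2 (Definitions 6, 7) | 0 |
| Separate analyses of the first transition | 2 (in Lemmas 3, 8) | 0 |

## 6 Broader Impact and Limitations

A shorter proof makes the guarantee easier to audit, but leaves its assumptions in place. The agents must share a label, and the sets $\mathcal L(q)$ must cover everything the environment can do.

The environment cannot be dropped from the argument, because $D$ may accept words that $\phi^g$ rejects. Take one agent whose action $c\in\{0,1\}$ leads from the initial state $u$ to an absorbing state $v_c$, with each state serving as its own label. Let $\phi^g$ track this state and reject exactly when it sees a wrong label. The algorithms keep both actions everywhere, and $D$ infers the state from the label. It therefore accepts $(u,0)(v_1,0)$, which $\phi^g$ rejects and no run produces.

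## 7 Conclusion & Future Work

The correctness of shield decentralization follows from one invariant, stated at the moment when the label has been read and the action has yet to be chosen. Natural next steps are to mechanize the proof and to look for a comparable invariant when agents observe different labels.

## References

[1] ADALAT, O., HAMEL-DE LE COURT, E., AND BELARDINELLI, F. Contract-based compositional shielding for safe multi-agent reinforcement learning, 2026. arXiv:2606.14130.

[2] ALSHIEKH, M., BLOEM, R., EHLERS, R., KÖNIGHOFER, B., NIEKUM, S., AND TOPCU, U. Safe reinforcement learning via shielding. In *AAAI* (2018).

[3] BAIER, C., AND KATOEN, J.-P. *Principles of Model Checking*. MIT Press, 2008.

[4] BLOEM, R., KÖNIGHOFER, B., KÖNIGHOFER, R., AND WANG, C. Shield synthesis: Runtime enforcement for reactive systems, 2015. arXiv:1501.02573.

[5] BRORHOLT, A. H., LARSEN, K. G., AND SCHILLING, C. Compositional shielding and reinforcement learning for multi-agent systems, 2024. arXiv:2410.10460.

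[6] ELSAYED-ALY, I., BHARADWAJ, S., AMATO, C., EHLERS, R., TOPCU, U., AND FENG, L. Safe multi-agent reinforcement learning via shielding. In *AAMAS* (2021), pp. 483–491.

[7] LYNCH, N., AND VAANDRAGER, F. Forward and backward simulations I. Untimed systems. *Information and Computation 121*, 2 (1995), 214–233.

[8] MELCER, D., AMATO, C., AND TRIPAKIS, S. Shield decentralization for safe multi-agent reinforcement learning. In *NeurIPS* (2022), pp. 13367–13379.

[9] MELCER, D., AMATO, C., AND TRIPAKIS, S. Shield decentralization for safe reinforcement learning in general partially observable multi-agent environments. In *AAMAS* (2024), pp. 2384–2386.

[10] YANG, H., AND YOSHIDA, N. Generating local shields for decentralised partially observable Markov decision processes. *EPTCS 444* (2026), 1–10. arXiv:2604.06873.

## A Additional Algorithms

**Algorithm 2 (Two-phase machines).** Agent $i$'s machine has *label states* $s_{init}$ and $(q,l)_1$, and *action states* $(q,l)_2$, for $(q,l)\in G\times L$. Set

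$$\delta_1(s_{init},l)=(q_0,l)_2\qquad\text{for }l\in\mathcal L(q_0).\tag{2}$$

For each $q\in G$ and $l\in\mathcal L(q)$, set

$$\delta_1((q,l)_1,l')=(q',l')_2\qquad\text{whenever }\mathcal R(q,l)[l']=q',\tag{3}$$

$$\mathcal A_i((q,l)_2)=\mathcal D_i(q,l),\qquad \delta_2((q,l)_2)=(q,l)_1.\tag{4}$$

**Algorithm 3 (Individual shields).** The DFA $\phi_i$ has the label states as its accepting states and starts at $s_{init}$. At state $x$ and label $l$, it allows the actions in $\mathcal A_i(\delta_1(x,l))$, each of which takes it to $\delta_2(\delta_1(x,l))$. Transitions left unassigned go, as usual, to a rejecting sink.

## B Proof of Correctness

For $l\in\mathcal L(q)$, write $B(q,l)=\prod_i\mathcal D_i(q,l)$. This set contains the starting action $a^*$, so it is nonempty.

**Lemma 1** *Let $a\in B(q,l)$ and $q'=\delta(q,(l,a))$. Then $a\in\mathcal C(q,l)$, and $\mathcal R(q,l)[l']=q'$ for every $l'\in\mathcal L(q')$.*

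*Proof.* Adding $c$ to $\mathcal D_i$ replaces the product $\prod_j\mathcal D_j$ by its union with the tested set $A$. Hence $a$ is either $a^*$ or a member of a set $A$ that passed the test. In both cases $a\in\mathcal C$, and $N(a)$ was put into $\mathcal R$. The table $\mathcal R$ never loses a pair, starts single-valued, and stays so by the test. ∎

**Proof of Theorem 1.** Let $D$ be the product of the $\phi_i$, and fix a run $s_0a_0\cdots s_m$ of $\mathcal M\|D$. Let $l_t=f(s_t)$, and let $q_t$ and $x_t^i$ be the states of $\phi^g$ and $\phi_i$ after its first $t$ steps. We show by induction on $t\le m$ that

$$s_0a_0\cdots s_t\text{ is a run of }\mathcal M\|\phi^g,\quad\text{and}\quad\delta_1(x_t^i,l_t)=(q_t,l_t)_2\ \text{ for all }i.\tag{5}$$

Whenever (5) holds, (1) gives $l_t\in\mathcal L(q_t)$, so (4) and Algorithm 3 say that

$$\text{at time }t,\ D\text{ allows exactly }B(q_t,l_t),\text{ and these actions take every }\phi_i\text{ to }(q_t,l_t)_1.\tag{6}$$

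*Base.* The sequence $s_0$ is a run of $\mathcal M\|\phi^g$. Thus $l_0\in\mathcal L(q_0)$ by (1), and (2) gives (5).

*Step.* Assume (5) for some $t<m$. By (6), $a_t\in B(q_t,l_t)$ and $x_{t+1}^i=(q_t,l_t)_1$. By Lemma 1, $\phi^g$ allows $a_t$, so $s_0a_0\cdots s_{t+1}$ is a run of $\mathcal M\|\phi^g$. Then $l_{t+1}\in\mathcal L(q_{t+1})$ by (1), so Lemma 1 also gives $\mathcal R(q_t,l_t)[l_{t+1}]=q_{t+1}$. Substituting into (3) gives (5) for $t+1$.

Now take $t=m$. By (5), the run is a run of $\mathcal M\|\phi^g$, so $\phi^g$ accepts its label trace. By (6), the actions enabled at its end are $\mathcal E(s_m)\cap B(q_m,l_m)=B(q_m,l_m)\neq\emptyset$. Since the run was arbitrary, $D$ is a shield for $\mathcal M$ enforcing $\phi^g$. ∎

The hypothesis $\mathcal E(s)=\mathbb A$ enters only in the last equality. Safety holds without it.

## C Permissiveness for Cartesian & Unambiguous Shields

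This appendix is not needed for Theorem 1. Call $\phi^g$ *Cartesian* if each $\mathcal C(q,l)$ with $l\in\mathcal L(q)$ is a product $\prod_iC_i$. Call it *unambiguous* if any two actions in such a set lead to the same state or to states with disjoint label sets. This is the condition that [8] describes in words and tests in its subroutine. The formula in its Definition 13 has an additional premise about a shared coordinate, which we omit.

**Corollary 1 (cf. Appendix C of [8])** *If $\phi^g$ is Cartesian and unambiguous, then $\mathcal M\|D$ and $\mathcal M\|\phi^g$ have the same runs.*

*Proof.* Fix $q$ and $l\in\mathcal L(q)$. Throughout Algorithm 1, $\prod_j\mathcal D_j$ is a nonempty subset of $\mathcal C$, so $\mathcal D_j\subseteq C_j$ for all $j$. When $c\in C_i$ is considered, we therefore have $A\subseteq\mathcal C$. Also $\mathcal R'\subseteq\bigcup_{a\in\mathcal C}N(a)$, which is single-valued by unambiguity. So $c$ is added, and at the end $B(q,l)=\mathcal C(q,l)$. By (6), the two compositions enable the same actions after every run of $\mathcal M\|D$. Induction on length shows that their runs coincide. ∎
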